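\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PPr}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\bigO}[1]{\mathcal{O}\left(#1\right)}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{A Simpler Protocol for the Distributed Experts Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distributed experts problem, $s$ servers observe local losses in $[0,1]$ for $n$ experts at each of $T$ times, and an expert is charged the $\ell_p$ norm of its local losses.
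Woodruff and Zhou (ICLR 2026) obtained expected average regret $\bigO{Rs^{1/p}\sqrt{\log n}}$ with $\frac{n+s}{R^2}\cdot\max(s^{1-2/p},1)\cdot\polylog(nsT)$ bits of communication.
We give a short, self-contained proof of this theorem using a different protocol.
Randomly chosen servers flip biased coins, and the coordinator estimates each loss from the position of the first head.
The mean of the estimate comes from the binomial series, and its second moment is bounded in one line.
The proof also improves the factor $n+s$ to $n$.
\end{abstract}

\section{Introduction}
A learner that repeatedly chooses among $n$ models often has to judge them on data stored at many sites.
If all evaluations were available in one place, multiplicative weights update (MWU) would achieve average regret $\mathcal{O}(\sqrt{(\log n)/T})$ over $T$ steps~\cite{LW94,FS97}.
Collecting them from $s$ sites, however, means transmitting $ns$ numbers per step.
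The distributed experts problem asks how much of this communication is needed for a given regret.

Jia et al.~\cite{JPT24} gave efficient protocols over private channels when the loss of an expert is the sum of its local losses.
Woodruff and Zhou~\cite{WZ26} handled every $\ell_p$ norm, by embedding $\ell_p$ into $\ell_\infty$ with exponential random variables.
In this paper, we show that their main theorem follows from uniform sampling of servers and a classical estimator for a power of the bias of a coin.

\subsection{The Experts Problem in the Coordinator Model}
We use the model of~\cite{WZ26}.
Throughout, $p\ge1$ is a known constant, on which implicit constants may depend.

\paragraph{Losses and regret.}
At each time $t\in[T]$, a coordinator plays an expert $i_t\in[n]$.
Each server $j\in[s]$ then sees local losses $\ell_i(j,t)\in[0,1]$ for all $i\in[n]$.
The loss of expert $i$ and the regret of the coordinator are, respectively,
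\[
L_i(t)=\Big(\sum_{j\in[s]}\ell_i(j,t)^p\Big)^{1/p}
\qquad\text{and}\qquad
\frac1T\Big(\sum_{t\in[T]}L_{i_t}(t)-\min_{i\in[n]}\sum_{t\in[T]}L_i(t)\Big).
\]
The local losses are arbitrary and fixed in advance; Remark~\ref{rem:adaptive} treats adaptively chosen losses.

\paragraph{Communication.}
The coordinator has a private two-way channel to each server.
In a round of communication, it contacts any subset of the servers and receives their replies.
Public and private randomness are free, and the cost of a protocol is the total number of bits sent.

\paragraph{Range of parameters.}
The target regret is $\bigO{Rs^{1/p}\sqrt{\log n}}$, where $R\ge1/\sqrt T$ as in~\cite{WZ26}.
This restriction is necessary up to a constant factor, since servers with identical losses give the classical experts problem scaled by $s^{1/p}$~\cite{Cov66}.
We also assume $R\le1$ and $n\ge2$, as otherwise playing a fixed expert meets the target with no communication.

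\subsection{Our Contributions}
We prove the main theorem of~\cite{WZ26} in the following stronger form.

\begin{theorem}\label{thm:main}
Let $1/\sqrt T\le R\le1$ and $d=\min(s,\lfloor R^{-p}\rfloor)$.
For local losses in $[0,1]$, there is a protocol with expected regret at most $(1+2\sqrt{\ln n})\,Rs^{1/p}$.
For every $\delta\in(0,1)$, with probability at least $1-\delta$, the number of bits it communicates is
\[
\bigO{\frac{n}{R^2}\cdot\max(d^{1-2/p},1)\cdot\log^2\frac2R\cdot\log\frac2\delta}.
\]
\end{theorem}

Since $d\le s$ and $1/R\le\sqrt T$, taking $\delta=1/\poly(nsT)$ gives $\frac{n}{R^2}\cdot\max(s^{1-2/p},1)\cdot\polylog(nsT)$ bits with high probability.
This implies~\cite[Theorem 1.3]{WZ26}, which has $n+s$ in place of the leading factor $n$.
Figure~\ref{fig:comp} compares the bounds.

\begin{figure}[!htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}\hline
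Reference & $1\le p\le2$ & $p>2$\\\hline\hline
\cite[Theorem 1.3]{WZ26} & $(n+s)/R^2$ & $(n+s)\cdot s^{1-2/p}/R^2$\\\hline
Theorem~\ref{thm:main} & $n/R^2$ & $n\cdot\min\left(s^{1-2/p}/R^2,\ 1/R^p\right)$\\\hline
\end{tabular}
\caption{Bits of communication for regret $\bigO{Rs^{1/p}\sqrt{\log n}}$, omitting $\polylog(nsT)$ factors.}
\label{fig:comp}
\end{figure}

\paragraph{Algorithmic and technical simplifications.}
Both proofs run MWU on estimated losses, so the work lies in constructing the estimates.
The construction in~\cite{WZ26} has four layers.
Exponential scalings turn the norm into a maximum.
A geometric mean of independent maxima makes the variance finite.
A reporting threshold limits the number of messages, which requires an analysis of the event that a maximum goes unreported.
Finally, the threshold is drawn from a dyadic family to handle small losses, and the estimate is reweighted according to the level in which it falls.

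Our estimate is a function of one geometric random variable $G$, the position of the first head in a sequence of coin flips.
An explicit number $c_G\le G^{-1/p}$ is an unbiased estimate of the normalized loss.
We perform the $k$-th flip with probability proportional to $k^{-2/p}$, which cancels the bound on $c_k^2$ in the second moment.
The cost is then proportional to $\sum_{k\le d}k^{-2/p}$, and this sum accounts for the factor $\max(d^{1-2/p},1)$.
One calculation covers all $p\ge1$ and losses of all magnitudes.
The servers send only small integers, so no rounding argument is needed.

\subsection{Preliminaries}
We need only the standard second-order bound for MWU (see, e.g.,~\cite{ACFS02,CLS05}), which we prove for completeness.

\begin{lemma}\label{lem:mwu}
Let $\eta>0$ and $Y_i(t)\ge0$ for $i\in[n]$ and $t\in[T]$.
Set $w_i(1)=1$, $w_i(t+1)=w_i(t)e^{-\eta Y_i(t)}$, $W(t)=\sum_iw_i(t)$, and $q_i(t)=w_i(t)/W(t)$.
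Then for every $i^*\in[n]$,
\[
\sum_{t,i}q_i(t)Y_i(t)\le\sum_tY_{i^*}(t)+\frac{\ln n}{\eta}+\eta\sum_{t,i}q_i(t)Y_i(t)^2.
\]
\end{lemma}
\begin{proof}
We have $W(t+1)/W(t)=\sum_iq_i(t)e^{-\eta Y_i(t)}$.
Applying $e^{-x}\le1-x+x^2$ for $x\ge0$, then $\ln(1+u)\le u$, and summing over $t$ gives
\begin{equation}\label{eq:potential}
\ln W(T+1)\le\ln n-\eta\sum_{t,i}q_i(t)Y_i(t)+\eta^2\sum_{t,i}q_i(t)Y_i(t)^2.
\end{equation}
The left-hand side is at least $\ln w_{i^*}(T+1)=-\eta\sum_tY_{i^*}(t)$.
\end{proof}

\section{Related Works}
We first discuss earlier work on the problem, and then the sources of the tools we use.

\subsection{Learning with Experts in Distributed Settings}
The closest work is~\cite{WZ26}, and we know of no other proof of its main theorem.
Running MWU on sampled loss estimates is the approach of both~\cite{JPT24} and~\cite{WZ26}, and it is familiar from bandit and label-efficient prediction~\cite{ACFS02,CLS05}.
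For sums, the protocol of~\cite{JPT24} already has servers flip coins biased by their local losses.
For $\ell_p$ norms, that paper uses exponential scalings over a broadcast channel.
It also proves an $\Omega(Ts)$ lower bound for protocols that must detect at every time whether the played expert had nonzero loss, a requirement made neither here nor in~\cite{WZ26}.

For the different problem of estimating the norm of a sum of distributed vectors, Woodruff, Xie, and Zhou~\cite{WXZ26} recently avoided contacting every server for every sample.
They combine exponential scalings and geometric means with a multilevel bias correction.

\subsection{Unbiased Estimation from Coin Flips}
\paragraph{Waiting times.}
Estimating a function of the bias of a coin from the waiting time for heads is a classical technique; see DeGroot~\cite{DeG59}.
In particular, Lemma~\ref{lem:root} is not new.
Its coefficient $c_k$ is the probability that Mendo's Bernoulli factory for fractional powers~\cite{Men19} outputs $1$, given that the first head is at position $k$.
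That factory extends W\"astlund's construction for the square root~\cite{Was99}.
In online learning, Neu and Bart\'ok~\cite{NB16} use capped waiting times to estimate inverse probabilities, and their cap causes a small downward bias, as ours does.

\paragraph{Random truncation.}
Stopping a computation at a random point and dividing by the survival probability is the ``Russian roulette'' method, attributed to von Neumann and Ulam; see~\cite{RG15,BA19}.
Chayti, El Bakkali, and Saadi~\cite{CES26} study run-length estimators and their randomly truncated versions for optimization from noisy comparisons.
Our contribution is to apply these tools to distributed $\ell_p$ losses, with a truncation rule that controls the bias, the second moment, and the communication together.

\section{Warm-Up: Estimating a Single Loss}
Fix an expert $i$ and a time $t$, and write $z_i(t)=L_i(t)/s^{1/p}\in[0,1]$ for the normalized loss.
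Suppose we pick a server $J$ uniformly at random and ask it to flip a coin that lands heads with probability $\ell_i(J,t)^p$.
The overall probability of heads is
\[
\mu=\frac1s\sum_{j\in[s]}\ell_i(j,t)^p=z_i(t)^p.
\]
We thus want to estimate $\mu^{1/p}$ from independent flips of bias $\mu$.
The first head appears at a position $G$ of order $1/\mu$, which suggests the estimate $G^{-1/p}$.
The following coefficients give an exactly unbiased version:
\begin{equation}\label{eq:coeff}
c_k=\prod_{r=1}^{k-1}\left(1-\frac1{pr}\right)\quad\text{for integers }k\ge1,\qquad c_\infty=0.
\end{equation}

\begin{lemma}\label{lem:root}
For all $k\ge1$, we have $0\le c_k\le k^{-1/p}$.
Moreover, let $G$ be the position of the first head in an infinite sequence of independent flips of bias $\mu\in[0,1]$, with $G=\infty$ if there is no head.
Then $\Ex{c_G}=\mu^{1/p}$.
\end{lemma}
\begin{proof}
Each factor in \eqref{eq:coeff} lies in $[0,e^{-1/(pr)}]$ and $\sum_{r<k}1/r\ge\ln k$, which gives the first claim.
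The second claim is immediate for $\mu=0$.
For $\mu>0$, the binomial series $\sum_{k\ge1}c_kx^{k-1}=(1-x)^{1/p-1}$ at $x=1-\mu$ gives
\[
\Ex{c_G}=\sum_{k\ge1}c_k\,\mu(1-\mu)^{k-1}=\mu\cdot\mu^{1/p-1}=\mu^{1/p}.\qedhere
\]
\end{proof}

\section{Full Algorithm}
Waiting for a head at every time is too expensive.
We therefore stop after a random number $K_t$ of flips, possibly zero, and divide the estimate by the probability of having reached the first head.
A server that is picked several times reports only its earliest head, so at most $\min(K_t,s)$ servers speak, once each.
Algorithm~\ref{alg:full} gives the protocol, with parameters
\[
m=\lfloor R^{-p}\rfloor,\qquad
\pi_k=\frac{k^{-2/p}}{R^2T}\quad\text{for }k\in[m],\qquad
\eta=\frac{\sqrt{\ln n}}{RT}.
\]
Since $R^2T\ge1$ and $1\le m\le R^{-p}$, we have
\begin{equation}\label{eq:pi}
1\ge\pi_1\ge\dots\ge\pi_m\ge1/T.
\end{equation}
In particular, the distribution of $K_t$ below is well defined.

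\begin{algorithm}[!htb]
\caption{First-head protocol for $\ell_p$ losses}
\label{alg:full}
\begin{algorithmic}[1]
\REQUIRE{Parameters $R$ and $p$, local losses $\ell_i(j,t)\in[0,1]$}
\ENSURE{Experts $i_1,\ldots,i_T$}
\STATE{$w_i(1)\gets1$ for all $i\in[n]$}
\FOR{$t=1,\ldots,T$, using fresh randomness}
\STATE{Play $i_t=i$ with probability $q_i(t)$ proportional to $w_i(t)$}
\STATE{Publicly draw $K_t\in\{0,\ldots,m\}$ with $\PPr{K_t\ge k}=\pi_k$ for all $k\in[m]$}
\STATE{Publicly draw independent uniform servers $J_1,\ldots,J_{K_t}\in[s]$}
\STATE{For each $i\in[n]$ and $k\in[K_t]$, server $J_k$ makes flip $k$ for expert $i$, which independently lands heads with probability $\ell_i(J_k,t)^p$}
\STATE{Contact each distinct drawn server once; for each $i\in[n]$, it reports the least $k$ at which it flipped heads for $i$, or ``none''}
\FOR{each $i\in[n]$}
\STATE{$Y_i(t)\gets c_k/\pi_k$ for the least $k$ reported for $i$, or $Y_i(t)\gets0$ if there is no such $k$}
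\STATE{$w_i(t+1)\gets w_i(t)e^{-\eta Y_i(t)}$}
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

We begin with the first two moments of the estimates.

\begin{lemma}\label{lem:moments}
For all $i$ and $t$, we have $z_i(t)-R\le\Ex{Y_i(t)}\le z_i(t)$ and $\Ex{Y_i(t)^2}\le R^2T$.
\end{lemma}
\begin{proof}
View the flips for expert $i$ at time $t$ as the first $K_t$ terms of an infinite sequence of independent flips of bias $z_i(t)^p$, drawn independently of $K_t$.
Let $G$ be the position of the first head in this sequence.
Then $Y_i(t)=c_G/\pi_G$ if $K_t\ge G$, and $Y_i(t)=0$ otherwise.
When $G\le m$, the bound $c_G\le G^{-1/p}$ of Lemma~\ref{lem:root} gives
\[
\Ex{Y_i(t)\mid G}=c_G,\qquad
\Ex{Y_i(t)^2\mid G}=\frac{c_G^2}{\pi_G}\le\frac{G^{-2/p}}{\pi_G}=R^2T.
\]
When $G>m$, we have $Y_i(t)=0$, and $0\le c_G\le R$ because $G>R^{-p}$.
In both cases, the conditional mean lies in $[c_G-R,c_G]$ and the conditional second moment is at most $R^2T$.
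Now average over $G$ and use $\Ex{c_G}=z_i(t)$ from Lemma~\ref{lem:root}.
\end{proof}

These moments give the regret bound.

\begin{lemma}\label{lem:regret}
Algorithm~\ref{alg:full} has expected regret at most $(1+2\sqrt{\ln n})\,Rs^{1/p}$.
\end{lemma}
\begin{proof}
Let $i^*$ be a best expert.
The probability $q_i(t)$ depends only on earlier times, so it is independent of $Y_i(t)$.
Taking expectations in Lemma~\ref{lem:mwu} and applying Lemma~\ref{lem:moments} to each term,
\[
\Ex{\sum_tz_{i_t}(t)}-RT\le\sum_tz_{i^*}(t)+\frac{\ln n}{\eta}+\eta R^2T^2=\sum_tz_{i^*}(t)+2RT\sqrt{\ln n}.
\]
Rearranging and multiplying by $s^{1/p}/T$ proves the claim.
\end{proof}

Finally, we count the messages.

\begin{lemma}\label{lem:comm}
Let $d=\min(s,m)$.
With probability at least $1-\delta$, Algorithm~\ref{alg:full} communicates $\bigO{\frac n{R^2}\cdot\max(d^{1-2/p},1)\cdot\log^2\frac2R\cdot\log\frac2\delta}$ bits.
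\end{lemma}
\begin{proof}
Each contact costs one bit for the request and $n\lceil\log_2(m+1)\rceil=\bigO{n\log\frac2R}$ bits for the reply.
There are at most $X_t=\min(K_t,s)\le d$ contacts at time $t$.
The total $X=\sum_tX_t$ has mean
\[
M=T\sum_{k=1}^d\pi_k=\frac1{R^2}\sum_{k=1}^d\frac{k^{1-2/p}}{k}\le\frac{\max(d^{1-2/p},1)}{R^2}\,(1+\ln d),
\]
where $\ln d\le p\ln\frac1R$.
By \eqref{eq:pi}, we also have $M\ge d$, so the independent variables $X_t/M$ lie in $[0,1]$.
Since $e^x\le1+2x$ on this interval,
\[
\Ex{e^{X/M}}\le\prod_t\left(1+\frac{2\,\Ex{X_t}}M\right)\le e^2.
\]
By Markov's inequality, $X\le(2+\ln\frac1\delta)M$ with probability at least $1-\delta$.
Multiplying by the cost of a contact proves the claim.
\end{proof}

Lemmas~\ref{lem:regret} and~\ref{lem:comm} together prove Theorem~\ref{thm:main}.
We close with two variants, neither of which is needed for the theorem.

\begin{remark}[Losses bounded away from zero]
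Suppose the local losses lie in $[a,b]$ for constants $b>a>0$.
After dividing them by $b$, each flip has bias $\mu\ge(a/b)^p$.
Run the protocol with $m=\min(\lfloor R^{-p}\rfloor,\lceil(b/a)^p\ln\frac2R\rceil)$.
The downward bias in Lemma~\ref{lem:moments} is then at most $\PPr{G>m}\le e^{-\mu m}\le R$, and the rest of the analysis uses only $1\le m\le R^{-p}$.
Now $d=\bigO{\log\frac2R}$, so the communication is $\frac n{R^2}\cdot\polylog(nsT)$ with high probability.
This recovers Theorems 1.1 and 1.2 of~\cite{WZ26} as well.
\end{remark}

\begin{remark}[Adaptive losses]\label{rem:adaptive}
Suppose the losses at time $t$ may depend on the entire past, but not on the fresh randomness of time $t$ or later.
Lemma~\ref{lem:comm} is unaffected, and Lemma~\ref{lem:moments} holds conditionally on the past and the current losses.
Use the update $w_i(t+1)=w_i(t)/(1+\eta Y_i(t))$, for which \eqref{eq:potential} still holds because $\frac1{1+x}\le1-x+x^2$ for $x\ge0$.
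We apply a supermartingale argument in the style of~\cite{Neu15}.
Let $Z_i=\sum_tz_i(t)$.
Each factor $(1+\eta Y_i(t))e^{-\eta z_i(t)}$ has conditional mean at most $1$, so $\Ex{e^{-\eta Z_i}/w_i(T+1)}\le1$.
Summing over $i$ gives $\Ex{e^{-\eta\min_iZ_i}/W(T+1)}\le n$, and Jensen's inequality gives
\[
\Ex{\ln W(T+1)}\ge-\eta\,\Ex{\min_iZ_i}-\ln n.
\]
Combining this with \eqref{eq:potential} adds $(\ln n)/\eta$ to the calculation in Lemma~\ref{lem:regret}.
The expected regret is therefore at most $(1+3\sqrt{\ln n})\,Rs^{1/p}$.
\end{remark}

\section*{Conclusion}
We derived the communication-regret trade-off of~\cite{WZ26} from a single estimator, based on the first head in a randomly truncated sequence of coin flips.
Because only sampled servers are contacted, the factor $n+s$ becomes $n$, and for $p\le2$ the communication bound does not depend on the number of servers.
We have not addressed lower bounds, and it is natural to ask whether $n\cdot\min(s^{1-2/p}/R^2,1/R^p)$ is optimal up to logarithmic factors when $p>2$.

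\end{document}
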